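\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Blockwise Mean Field with Noise Learning Approaches the Compressed Sensing Limit on Wide Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Na\"ive mean field with a learned noise variance is known from experiments to be a good sparse estimator, though a weaker one than approximate message passing. We find its noiseless recovery threshold in two limits, when the noise is re-estimated each time the coordinate updates have nearly converged. First we take band matrices with sub-Gaussian blocks, learn one variance per block of rows, and visit the blocks of the signal one at a time. As the band widens, the threshold for an \textit{iid} signal of density $\rho$ (under two moment conditions) tends to $\beta_*\rho$ measurements per coordinate. The constant $\beta_*>1$ is explicit. It is about $1.013$ if the algorithm starts at the prior, and it tends to $1$ as the initial variance grows. Free energy descent with no Onsager term thus comes arbitrarily close to the information-theoretic limit. Second, for \textit{iid} matrices and Gauss--Bernoulli signals, the threshold tends to about $1.045$ as $\rho\to1$. There the method can fail on an overdetermined system.
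\end{abstract}

\section{Introduction}

Approximate message passing (AMP) \cite{DMM,PRX} is very accurate in compressed sensing (CS), but it need not converge. Krzakala, Manoel, Tramel and Zdeborov\'a \cite{KMTZ} therefore studied the direct minimization of variational free energies. Building on \cite{DHD}, they observed that the na\"ive mean field free energy gives good reconstructions once the noise variance is also optimized. In their experiments with \textit{iid} matrices this method improves on $\ell_1$ minimization and is close to AMP for very sparse signals, while matching AMP in general takes the Bethe free energy. We ask how far the mean field result can be pushed.

We observe $y=Fx+\xi$, where $F$ is an $M\times N$ matrix and $\xi$ is noise. The entries of $x$ are \textit{iid}. Each is zero with probability $1-\rho$, where $0<\rho<1$, and is otherwise a copy of a variable $X$ with
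\begin{equation}
\mathbb E X^2=1,\qquad \mathbb E\,\big|\log|X|\big|<\infty. \label{eq:signal}
\end{equation}
Whatever the law of $X$, the algorithm uses the Gauss--Bernoulli prior $P_0=\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$.

If $X$ has a density, no method recovers $x$ at a rate $M/N$ below $\rho$ \cite{WV}. Spatially coupled (band) matrices were brought to CS in \cite{KP}. That they allow AMP to approach the rate $\rho$ was discovered in \cite{PRX} and proved by Donoho, Javanmard and Montanari \cite{DJM}, with a non-asymptotic refinement in \cite{RHV}. These proofs use state evolution, and hence the Onsager term. Polarization gives another route to the same rate \cite{HA}. For na\"ive mean field at proportional $M$ and $N$, Qiu \cite{Qiu} shows that the evidence and the posterior uncertainty are misestimated, whereas a local minimizer of the Bethe free energy gives the correct marginals \cite{CFLM}. We know of no earlier determination of a recovery threshold for the noise learning rule of \cite{KMTZ} in either setting below.

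\subsection{Outline and Main Results}

Sec.~\ref{sec:mf} describes the matrices, the algorithm, and a scalar map that defines a constant $\beta_*(\theta)\in(1,1+\theta/4]$. Here $\theta=\rho/(\rho+v)$, and $v$ is the variance at which the coordinates are initialized.

In Sec.~\ref{sec:band} we show that block-by-block mean field on wide band matrices has the threshold $\beta_*(\theta)\rho$ (Theorem~\ref{th:band}). Starting at the prior gives about $1.013\rho$. At $\rho=0.4$ this is $0.405$, against about $0.59$ for AMP on \textit{iid} matrices \cite{PRX}. Taking $v$ large, every rate above $\rho$ is achieved (Corollary~\ref{cor}). The guarantee in \cite{DJM} is for Gaussian entries and a known signal law, and it bounds the error in the limit $N\to\infty$. Ours needs only sub-Gaussian entries and \eqref{eq:signal}, and it gives arbitrary accuracy at finite $N$ on a single event of high probability. On the other hand, our band is very wide and the tolerated noise is very small.

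The proof rests on a recursion for the learned variance, derived in Sec.~\ref{sec:der}. In Sec.~\ref{sec:iid} the same recursion gives a lower bound in the original setting of \cite{KMTZ}. With an \textit{iid} matrix, one variance and a Gauss--Bernoulli signal, the threshold tends to $\beta_*(1)\approx1.045$ as $\rho\to1$ (Theorem~\ref{th:iid}). The advantage of this algorithm over $\ell_1$ minimization therefore does not extend to all densities.

\section{The mean field approach on band matrices}
\label{sec:mf}

\subsection{The Matrices}

Split the signal into $L$ blocks $x^{(1)},\dots,x^{(L)}$ of length $n$, and the measurements into $L$ blocks of length $m$. For a width $w<L$, let
\[
y^{(r)}=\sum_{b=\max(1,r-w)}^{r}G_{r,b}\,x^{(b)}+\xi^{(r)} .
\]
The $m\times n$ matrices $G_{r,b}$ are independent of each other and of $x$. Each is drawn with \textit{iid} entries from a fixed centered sub-Gaussian law of variance one, and its columns are then scaled to unit norm. We set $G_{r,b}=0$ outside the band. We let $n\to\infty$ with $m/n\to\alpha$ and $w,L$ fixed.

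The algorithm estimates the blocks $b\le L-w$. The last $w$ blocks can be measured directly, which brings the total rate to $\alpha+w/L$.

\subsection{Coordinate Descent with Noise Learning}

Let $Q=\prod_iQ_i$ have means $a_i$ and variances $c_i$. Give each block of rows its own noise variance $\Delta_r$. The mean field free energy of \cite{KMTZ} becomes
\begin{equation}
\mathcal F=\sum_i D_{\rm KL}(Q_i\|P_0)+\sum_r\Big[\frac m2\log(2\pi\Delta_r)+\frac{E_r}{2\Delta_r}\Big],
\qquad
E_r=\|(y-Fa)^{(r)}\|^2+\sum_{i\sim r}c_i, \label{eq:F}
\end{equation}
where $i\sim r$ means that coordinate $i$ lies in the band of row block $r$. Minimizing over $\Delta_r$ gives the learning rule
\begin{equation}
\Delta_r=E_r/m. \label{eq:learn}
\end{equation}
For $i$ in block $b$, minimizing over $Q_i$ gives $Q_i({\rm d}s)\propto P_0({\rm d}s)e^{-(s-R_i)^2/2\sigma^2}$, where
\begin{equation}
\frac1{\sigma^2}=\sum_{r=b}^{b+w}\frac1{\Delta_r},\qquad
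R_i=a_i+\sum_{r=b}^{b+w}\frac{\sigma^2}{\Delta_r}\big(G_{r,b}\T(y-Fa)^{(r)}\big)_i . \label{eq:update}
\end{equation}
The new mean and variance are $a_i=\eta(R_i)$ and $c_i=\sigma^2\eta'(R_i)$, where $\eta$ is the posterior mean under $P_0$ in Gaussian noise of variance $\sigma^2$.

The algorithm has three parameters: $v>0$, a tolerance $\eps\in(0,1/2)$ and a target $\gamma>0$. It starts from $a_i=0$ and $c_i=v$; for $v=\rho$ this is the prior. It then visits the blocks $b=1,\dots,L-w$ in turn and performs \emph{rounds}:
\begin{enumerate}
\item Set all the $\Delta_r$ by \eqref{eq:learn}.
\item Sweep through block $b$ in index order, applying \eqref{eq:update}. Repeat until a sweep moves $a$ by at most $\eps\sigma\sqrt n$ in Euclidean norm.
\end{enumerate}
It leaves block $b$ after the first round in which $\sigma\le\gamma_b$, where $\gamma_b=\gamma\eps^{2(L-b)}$. Every step is an exact partial minimization of \eqref{eq:F}.

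The schedule is borrowed from windowed decoding \cite{ISUW}. As in diagonally layered transmission \cite{Fos}, the current block appears in groups of rows that contain $0,1,\dots,w$ unvisited blocks. The group with $k\ge1$ of them learns a variance near $\bar\Delta_k$, and together these groups supply a precision near $\Gamma$, where
\[
\bar\Delta_k=\frac{k(\rho+v)}{\alpha},\qquad \Gamma=\sum_{k=1}^w\frac1{\bar\Delta_k}\sim\frac{\alpha\log w}{\rho+v}.
\]
For large $w$ this locates nearly all of the support. What remains to be seen is whether the variance learned on the first group goes to zero.

\subsection{A Scalar Map}

Let $\mu_\beta$ be the Marchenko--Pastur law, the limiting spectrum of $G\T G$ for an $m\times k$ matrix with \textit{iid} centered entries of variance $1/m$ and $m/k\to\beta$. It has mean one. For $z>0$, the quantity $t=\int\frac{\lambda}{\lambda+z}\,{\rm d}\mu_\beta(\lambda)$ satisfies the Marchenko--Pastur equation \cite{BS}
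\begin{equation}
z=(1-t)\Big(\frac1t-\frac1\beta\Big). \label{eq:MP}
\end{equation}
For $0<\theta\le1$ define
\begin{equation}
\Psi(z)=\frac1\beta\Big[\frac z{1+z}+\theta\int\frac{\lambda z^2}{(\lambda+z)^2}\,{\rm d}\mu_\beta(\lambda)\Big]. \label{eq:Psi}
\end{equation}
The two terms will come from the variances and from the residual in $E_r$. The map is increasing. Since $\lambda z\le(\lambda+z)^2/4$, it satisfies
\begin{equation}
\Psi(z)\le\frac2\beta,\qquad \frac1\beta\le\frac{\Psi(z)}{z/(1+z)}\le\frac3\beta,\qquad \frac{\Psi(z)}z\le\frac{1+\theta/4}\beta. \label{eq:Psib}
\end{equation}

\begin{proposition}\label{pr:map}
Let
\[
\Theta(\beta,t)=\frac t{\beta-t(1-t)}+\theta\,\frac{t(1-t)(\beta-t)}{\beta(\beta-t^2)} .
\]
There is a unique $\beta_*=\beta_*(\theta)>1$ with $\max_{0\le t\le1}\Theta(\beta_*,t)=1$, and $\beta_*\le1+\theta/4$. If $\beta>\beta_*$, then $\sup_{z>0}\Psi(z)/z<1$. If $0<\beta<\beta_*$, then $\Psi(z_0)>z_0$ for some $z_0>0$.
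\end{proposition}

\begin{IEEEproof}
If $\beta<1$, the first term of \eqref{eq:Psi} exceeds $z$ for small $z$. If $\beta\ge1$, then $z\mapsto t$ maps $(0,\infty)$ onto $(0,1)$. The integral in \eqref{eq:Psi} equals $-z^2\,{\rm d}t/{\rm d}z$, so \eqref{eq:MP} gives $\Psi(z)/z=\Theta(\beta,t)$. Using $\beta-t^2\ge\beta(1-t^2)$, we find for $0<t<1$
\[
\partial_\beta\Theta\le-\frac t{\beta^2}+\frac{\theta t^2(1-t)^2}{\beta(\beta-t^2)^2}
\le-\frac t{\beta^2}+\frac{t^2}{\beta^3(1+t)^2}\le-\frac{3t}{4\beta^2}.
\]
Hence $\max_t\Theta$ is continuous and strictly decreasing for $\beta>1$. It is at most $(1+\theta/4)/\beta$ by \eqref{eq:Psib}. It exceeds one for $\beta$ near $1$, because
\[
\Theta(1,t)=1-\frac{(1-t)^2}{1-t+t^2}+\theta\,\frac{t(1-t)}{1+t}>1
\]
for $t<1$ close to $1$. The last display also settles the case $\beta=1$.
\end{IEEEproof}

Solving numerically gives $\beta_*(1/2)\approx1.013$ and $\beta_*(1)\approx1.045$.

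\section{The phase transition on band matrices}
\label{sec:band}

In this section and the next we fix $\rho$, $\alpha>\rho$ and $v$, and put $\beta=\alpha/\rho$ and $\theta=\rho/(\rho+v)$. Constants $C$ may depend on these numbers and on the laws of $X$ and of the matrix entries. They never depend on $w,L,n,\eps$ or $\gamma$.

\subsection{Evolution of the Learned Variance}

When the algorithm reaches block $b$, row block $b+k$ inherits the error
\[
\omega_k=\xi^{(b+k)}+\sum_{j<b}G_{b+k,j}\,(x^{(j)}-a^{(j)}).
\]
It also inherits the sum $V_k$ of the $c_i$ over the earlier blocks in its band. Define $\nu$ by $\nu^2n=\max_{0\le k\le w}(\|\omega_k\|^2+V_k)$. In round $t$ at block $b$, let $\sigma_t$ be the value of $\sigma$, and set
\[
z_t=\Delta_b\sum_{k=1}^w\frac1{\Delta_{b+k}},\qquad q_t=\frac{z_t}{1+z_t}.
\]

\begin{proposition}\label{pr:rec}
There is a constant $C$, and for each $\delta\in(0,1/2)$ there are $w_0$ and $\eps_0>0$, with the following property. Let $L>w\ge w_0$. With probability tending to one over $(F,x)$, the statements below hold for all $\eps\le\eps_0$, all $b\le L-w$ and all inherited quantities with $\nu\le1$.

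The matrices $G_{r,b}$ have norm at most $C$, $z_1\ge1/\delta$, and $\Gamma\sigma_1^2=(1\pm\delta)q_1$. If $\nu\le\eps\sigma_j$ for all $j\le t$, then
\begin{equation}
z_{t+1}=(1\pm\delta)\Psi(z_t),\qquad \Gamma\sigma_{t+1}^2=(1\pm\delta)q_{t+1},\qquad \sigma_{t+1}\ge\sigma_t/C, \label{eq:rec}
\end{equation}
and round $t$ ends after at most $C\eps^{-2}\log(1/\sigma_t)$ sweeps, with
\begin{equation}
(q_t/C-\delta)\sigma_t^2n\le\|a^{(b)}-x^{(b)}\|^2\le C\sigma_t^2n,\qquad \|c^{(b)}\|_1\le C\sigma_t^2n. \label{eq:err}
\end{equation}
\end{proposition}

We prove this in Sec.~\ref{sec:der}, after drawing its consequences.

\subsection{The Threshold}

\begin{theorem}\label{th:band}
Let $\alpha>\rho$ with $\alpha\ne\beta_*(\theta)\rho$. There are $C$, $w_0$ and $\eps_0>0$ such that, for $L>w\ge w_0$ and $\eps\le\eps_0$, the following holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
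\item If $\alpha>\beta_*(\theta)\rho$, then for every $\gamma\in(0,1/w]$ and every $\xi$ with $\|\xi\|\le\gamma_0\sqrt n$, where $\gamma_0=\gamma\eps^{2L}$, the algorithm uses at most $C\eps^{-2}\log^2(1/\gamma_0)$ sweeps per block and returns $a$ with
\[
\sum_{b\le L-w}\|a^{(b)}-x^{(b)}\|^2\le C\gamma^2n .
\]
\item If $\alpha<\beta_*(\theta)\rho$ and $\xi=0$, then however many rounds are spent on the first block, each ends with $\|a^{(1)}-x^{(1)}\|^2\ge n/(C\log w)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) By Proposition~\ref{pr:map}, choose $\delta$ with $(1+\delta)\Psi(z)\le(1-\delta)z$ for all $z$. Suppose that each block $j<b$ was left with the upper bounds \eqref{eq:err} and with $\sigma_t\le\gamma_j$. Then
\[
\nu\le C\sum_{j=0}^{b-1}\gamma_j\le2C\eps^2\gamma_b .
\]
We claim that every round performed at block $b$ has $\sigma_t\ge\gamma_b/C$, and hence $\nu\le\eps\sigma_t$ if $\eps_0$ is small. For $t=1$ we have $\sigma_1^2\ge1/(3\Gamma)\ge w^{-2}\ge\gamma_b^2$. Round $t+1$ is performed only if $\sigma_t>\gamma_b$, and then \eqref{eq:rec} gives the claim for $t+1$.

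So Proposition~\ref{pr:rec} applies to every round. It gives $z_2\le3$, $z_{t+1}\le(1-\delta)z_t$ and, for large $w$, $\sigma_t^2\le z_t$. Block $b$ is therefore left after at most $C\log(1/\gamma_b)$ rounds, and \eqref{eq:err} holds at that point. This completes the induction on $b$. Summing the errors $C\gamma_b^2n$ gives the bound.

2) At the first block $\nu=0$. Take $z_0$ with $\Psi(z_0)>z_0$, and put $q_0=z_0/(1+z_0)$. Choose $\delta$ so that $(1-\delta)\Psi(z_0)\ge z_0$, $1/\delta\ge z_0$ and $\delta\le q_0/(2C)$. Since $\Psi$ is increasing, $z_t\ge z_0$ for all $t$. Thus $\sigma_t^2\ge q_0/(2\Gamma)$, and the lower bound in \eqref{eq:err} gives the result.
\end{IEEEproof}

\begin{corollary}\label{cor}
For every $\alpha_0>\rho$ there are $\alpha,v,w,L,\eps$ with total rate $\alpha+w/L<\alpha_0$ such that, with probability tending to one, the estimate from noiseless measurements converges to $x$ as $\gamma\to0$.
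\end{corollary}

\begin{IEEEproof}
Take $\alpha\in(\rho,\alpha_0)$, and then $v$ so large that $1+\theta/4<\alpha/\rho$. Take $w$ and $\eps$ from Theorem~\ref{th:band}, and finally take $L$ large.
\end{IEEEproof}

\section{Derivation of the Recursion}
\label{sec:der}

In this section $o(1)$ denotes a quantity bounded by a deterministic function of $(w,\eps)$ that tends to zero as $w\to\infty$ and $\eps\to0$. The bound is uniform in $n$, $L$, the block and the round. We write $o(A)$ for $o(1)A$.

\subsection{The Problem Seen by One Block}

Fix $b$. From now on $x,a,c$ refer to this block, $S$ is the support of $x$, and $e=a-x$. Write $G_k=G_{b+k,b}$, and write $\Delta_k$ for $\Delta_{b+k}$. The unvisited blocks contribute $\zeta_k=\sum_{j=1}^kG_{b+k,b+j}x^{(b+j)}$, with $\zeta_0=0$. The learning rule reads
\begin{equation}
m\Delta_k=\|\zeta_k+\omega_k-G_ke\|^2+\|c\|_1+V_k+kvn . \label{eq:Dk}
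\end{equation}
The weights $p_k=\sigma^2/\Delta_k$ sum to one. Put
\[
J=\sum_kp_kG_k\T G_k,\qquad h=\sum_kp_kG_k\T(\zeta_k+\omega_k).
\]
Then \eqref{eq:update} is $R_i=a_i+(h-Je)_i$. Let $U_k$ be the strictly lower triangular part of $G_k\T G_k$ and let $U=\sum_kp_kU_k$, so that $J=I+U+U\T$. A sweep that takes $e^{\rm old}$ to $e$ uses the fields
\begin{equation}
R=x+h-Ue-U\T e^{\rm old}=a+h-Je+U\T(e-e^{\rm old}). \label{eq:sweep}
\end{equation}

We shall compare each round with a ridge regression on the true support. For $q\in[0,1]$ let
\[
g=\Gamma^{-1/2}\sum_{k\ge1}G_k\T\zeta_k/\bar\Delta_k,\qquad J_q=(1-q)G_0\T G_0+qI .
\]
Let $u^q$ be the vector supported on $S$ for which $g^q=\sqrt q\,g-J_qu^q$ vanishes on $S$.

\begin{lemma}\label{le:rand}
There are constants $C$ and $\lambda_0,\delta_0\in(0,1)$ such that, for fixed $w$ and with probability tending to one:
\begin{enumerate}
\item[(a)] $\|\sum_ks_kU_k\|\le C\|s\|$ for all $s\in\mathbb R^{w+1}$. In particular $\|G_k\|\le C$.
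\item[(b)] $\|G_0u\|^2\ge\lambda_0\|u\|^2$ whenever $u$ has at most $\delta_0n$ nonzero entries outside $S$.
\item[(c)] $|(\|\zeta_k\|^2+kvn)/m-\bar\Delta_k|\le1$ for $k\ge1$, and $\|\sum_ks_kG_k\T\zeta_k\|^2\le Cn\sum_kks_k^2$ for all $s$.
\item[(d)] $\|x\|^2\le n$, $|S|/m=1/\beta+o(1)$, and $\sum_{i\in S:\,x_i^4\le2/\Gamma}\log(1/|x_i|)=o(n)$.
\item[(e)] For all $q\in[0,1]$ and all sets $T$, we have $qn/C\le\|u^q\|^2\le Cn$ and
\[
\frac{\|G_0u^q\|^2}m=\frac\theta\beta\int\frac{q\lambda\,{\rm d}\mu_\beta(\lambda)}{((1-q)\lambda+q)^2}+o(1),\qquad
\frac{\|g^q_T\|}{\sqrt n}\le C\Big(\frac{|T|}n\Big)^{1/4}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each block is $\tilde GD$, where $\tilde G$ has \textit{iid} entries of variance $1/m$ and $D$ is diagonal. With probability tending to one $\|\tilde G\|\le C$, and $\|D-I\|\to0$ in probability. The triangular part changes from $\tilde U$ to $D\tilde UD$. Since $w$ is fixed, normalization changes the matrices in the statement by vanishing amounts in norm, and the vectors by vanishing multiples of $\sqrt n$. We may therefore argue with \textit{iid} entries.

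(a) For a vector $Z$ of independent centered variables with bounded sub-Gaussian norms, the Hanson--Wright inequality \cite{HW} states that
\[
\mathbb P(|Z\T AZ-\mathbb EZ\T AZ|>t)\le2\exp\big(-C^{-1}\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).
\]
For unit vectors $s,u,u'$, the number $u\T(\sum_ks_kU_k)u'$ is a centered form of this kind in the standardized entries, with $\|A\|_F^2\le1/m$ and $\|A\|\le1/m$. Its modulus exceeds $t\ge1$ with probability at most $2e^{-mt/C}$. Take $t$ to be a large constant and use a union bound over $1/6$-nets of the three spheres, which give at most $13^{2n+w+1}$ triples.

(b) An $m\times k$ matrix with $k\le m$ and \textit{iid} standardized sub-Gaussian entries has least singular value at most $t(\sqrt m-\sqrt{k-1})$ with probability at most $(Ct)^{m-k+1}+e^{-m/C}$ \cite{RV}. Since $\rho<\alpha$, for small $\lambda_0$ the claim fails on a given set of at most $(\rho+\alpha)n/2$ columns with probability at most $e^{-n/C}$. For small $\delta_0$ this allows a union bound over the extra columns.

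(c) The law of large numbers gives $\|\zeta_k\|^2/m\to k\rho/\alpha=\theta\bar\Delta_k$. The $\zeta_k$ are independent of $x,G_0,\dots,G_w$. Given the $\zeta_k$, the variables $(G_k\T\zeta_k)_i$ are independent, centered and sub-Gaussian, with variances $\|\zeta_k\|^2/m$. The Gram matrix of the vectors $G_k\T\zeta_k/\sqrt n$ thus tends to ${\rm diag}(\theta\bar\Delta_k)$.

(d) This follows from the law of large numbers, \eqref{eq:signal} and $\Gamma\to\infty$.

(e) Given the $\zeta_k$, the vector $g$ is independent of $(G_0,x)$. Its entries are \textit{iid} and centered, with variance tending to $\theta$ and sub-Gaussian norm at most $C$. With $W=(G_0\T G_0)_{SS}$ we have
\[
u^q_S=\sqrt q\,((1-q)W+qI)^{-1}g_S,\qquad \lambda_0I\preceq W\preceq CI .
\]
This gives the bounds on $\|u^q\|$. For fixed $q$, $\|G_0u^q\|^2$ is a quadratic form in $g_S$ with conditional variance $O(n)$, and the Marchenko--Pastur law gives its limit.

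For $i\notin S$ we have $g^q_i=\sqrt q\,g_i-(1-q)(G_0\T G_0u^q)_i$. Given $g$ and the columns in $S$, the last terms are \textit{iid} with sub-Gaussian norm at most $C$. So $\sum_i(g^q_i)^4\le Cn$ with probability tending to one, and Cauchy--Schwarz bounds $\|g^q_T\|$. Finally, $u^q$ and $g^q$ change by at most $C\sqrt{n|q-q'|}$ between $q$ and $q'$, so a grid of mesh $1/w$ covers all $q$.
\end{IEEEproof}

We work on this event for all $b\le L-w$. The rest of the argument is deterministic.

Call a state \emph{bounded} if $\|e\|^2\le n$, $\|c\|_1\le(v+1)n$ and $\nu\le1$. Suppose a round starts from a bounded state. For $k\ge1$, \eqref{eq:Dk} and Lemma~\ref{le:rand}(a,c) give $|\Delta_k-\bar\Delta_k|\le C\sqrt k$ and $\Delta_k\ge k/C$. Thus $s_k=1/\Delta_k-1/\bar\Delta_k$ satisfies $|s_k|\le Ck^{-3/2}$. The value of $q$ in this round is therefore
\begin{equation}
q=\sum_{k\ge1}p_k=\sigma^2(\Gamma+O(1)),\qquad\text{and so}\quad\sigma^2\le2/\Gamma=o(1). \label{eq:q}
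\end{equation}
Moreover $J-J_q=\sum_{k\ge1}p_k(U_k+U_k\T)$ with $p_k\le C\sigma^2/k$, and
\[
h=\sigma^2\sqrt\Gamma\,g+\sigma^2\sum_{k\ge1}s_kG_k\T\zeta_k+\sum_{k\ge0}p_kG_k\T\omega_k .
\]
If $\nu\le\eps\sigma$, Lemma~\ref{le:rand}(a,c) now gives
\begin{equation}
\|J-J_q\|=o(1),\qquad \|h-\sigma\sqrt q\,g\|=o(\sigma\sqrt n),\qquad \|h\|\le C\sigma\sqrt n. \label{eq:Jh}
\end{equation}

\subsection{The Thresholding Function}

Let $\tau^2=\log(1/\sigma^2)$ and $\kappa=1/(1+\sigma^2)$. If $\chi$ is the posterior probability of a nonzero value given $R$, then
\[
\frac\chi{1-\chi}=\frac{\rho\,\sigma\sqrt\kappa}{1-\rho}\,e^{\kappa R^2/2\sigma^2},\qquad
\eta(R)=\chi\kappa R,\qquad \eta'(R)=\chi\kappa+\chi(1-\chi)\frac{\kappa^2R^2}{\sigma^2}.
\]
So $\eta$ is an odd increasing bijection of $\mathbb R$, and $|\eta(R)|\le|R|$. Let $\sigma$ be small. For $|R|\le\sigma\tau/2$ we have $\chi\le C\sigma^{3/4}$. For $|R|\ge3\sigma\tau$ we have $1-\chi\le\sigma^2$ and $(1-\chi)R^2\le\sigma^4$. It follows that $\eta'\le3\tau^2$ everywhere, and that
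\begin{align}
|\eta(R)|&\le\sigma^{3/2}, & \eta'(R)&\le\sigma^{1/2} &&\text{if }|R|\le\sigma\tau/2, \label{eq:low}\\
|R-\eta(R)|&\le2\sigma^2|R|, & |\eta'(R)-1|&\le3\sigma^2 &&\text{if }|R|\ge3\sigma\tau. \label{eq:high}
\end{align}

Following \cite{Gri}, we view $\eta$ as a proximal map. Define $\psi$ by $\psi(0)=0$ and $\psi'(\eta(R))=R-\eta(R)$. It is even, and nondecreasing on $[0,\infty)$. By \eqref{eq:high},
\begin{equation}
|\psi'(s)|,\ |s-\eta(s)|\ \le\ f(s):=3\sigma\tau\,\mathbf 1_{\{|s|\le3\sigma\tau\}}+3\sigma^2|s| . \label{eq:f}
\end{equation}
By \eqref{eq:low}, $\psi'\ge\sigma\tau/4$ on $(\sigma^{3/2},\sigma]$. Hence
\begin{equation}
\psi(s)\ge\frac{\sigma\tau}4\big(\min(|s|,\sigma)-\sigma^{3/2}\big). \label{eq:psilow}
\end{equation}
Scalar functions act on vectors entrywise. Put $P(u)=\sum_{i\notin S}\psi(u_i)$.

\begin{lemma}\label{le:thr}
Let $\sigma^2\le2/\Gamma$. For every $u\in\mathbb R^n$,
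\begin{gather}
\|f(u)_S\|=o(\sigma\sqrt n+\|u-x\|),\qquad \sum_{i\in S}|\eta'(u_i)-1|=o\big(n+\|u-x\|^2/\sigma^2\big), \label{eq:onS}\\
\|\eta(u)-x\|\le2\|u-x\|+\sigma\sqrt n,\qquad \sum_{i\notin S}|\eta(u_i)|\le\sigma^{3/2}n+\frac{2\|u-x\|^2}{\sigma\tau}. \label{eq:step}
\end{gather}
If $\|u\|\le K\sigma\sqrt n$ and $P(u)\le K\sigma^2n$ for a constant $K$, then
\begin{equation}
u\T J_qu\ge\lambda_0\|u\|^2-o(\sigma^2n),\qquad \langle u,\sigma g^q\rangle=o(\sigma^2n). \label{eq:RE}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $B=\{i\in S:|u_i|\le3\sigma\tau\}$. Since $3\sigma\tau\le\sqrt\sigma/2$, each $i\in B$ has $|x_i|\le\sqrt\sigma$ or $|u_i-x_i|\ge\sqrt\sigma/2$. In the first case $\tau^2\le4\log(1/|x_i|)$. Lemma~\ref{le:rand}(d) gives
\[
\sigma^2\tau^2|B|\le o(\sigma^2n)+4\sigma\tau^2\|u-x\|^2 .
\]
Together with \eqref{eq:high} and $\eta'\le3\tau^2$, this proves \eqref{eq:onS}.

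Next, $|\eta(u_i)-x_i|$ is at most $|u_i-x_i|$ outside $S$, and at most $|u_i-x_i|+f(u_i)$ on $S$. This gives the first bound in \eqref{eq:step}. The second follows from \eqref{eq:low}, since $|u_i|\le2u_i^2/(\sigma\tau)$ when $|u_i|>\sigma\tau/2$.

For the last part, \eqref{eq:psilow} gives $\sum_{i\notin S}\min(|u_i|,\sigma)=o(\sigma n)$. So the set $T=\{i\notin S:|u_i|\ge\sigma\}$ has size $o(n)$, and the part of $u$ outside $S\cup T$ has norm $o(\sigma\sqrt n)$. Now apply Lemma~\ref{le:rand}(b,e), recalling that $g^q$ vanishes on $S$.
\end{IEEEproof}

\subsection{One Round}

Say that $a$ is \emph{$K$-close at scale $\sigma$} if $\|a-x\|\le K\sigma\sqrt n$ and $\sum_{i\notin S}|a_i|\le K\sigma n/\tau$.

\begin{lemma}\label{le:round}
Fix a constant $K$. Suppose a round starts from a bounded state and has $\nu\le\eps\sigma$. Suppose also that $a$ is $K$-close at scale $\sigma$, either before or after the first sweep. Then the round ends within $C_K\tau^2/\eps^2$ sweeps, and at its end
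\[
\|e-\sigma u^q\|=o(\sigma\sqrt n),\qquad \|c\|_1=\sigma^2(|S|+o(n)),\qquad \|R-x\|\le C\sigma\sqrt n .
\]
The constant $C_K$ and the terms $o(1)$ may depend on $K$, but $C$ does not.
\end{lemma}

\begin{IEEEproof}
Consider
\[
\Phi(a)=\tfrac12e\T Je-h\T e+P(a)+\sum_{i\in S}\big(\psi(a_i)-\psi(x_i)\big).
\]
By \eqref{eq:f} and \eqref{eq:onS}, applied along the segment from $x$ to $a$, the last sum is $o(\sigma^2n+\|e\|^2)$. As a function of $a_i$ alone, $\Phi$ has derivative $\eta^{-1}(a_i)-R_i$ and second derivative at least $1/(3\tau^2)$. An update that moves $a_i$ by $s$ therefore lowers $\Phi$ by at least $s^2/(6\tau^2)$. At the $K$-close point, \eqref{eq:Jh} and \eqref{eq:f} give $\Phi\le K_1\sigma^2n$, with $K_1$ depending on $K$. This bound persists for the rest of the round.

\emph{The iterates stay close.} Suppose a later iterate has $\|e\|\le K'\sigma\sqrt n$ for some constant $K'$. Since $J\succeq0$, the bound on $\Phi$ shows that $P(e)=P(a)$ is at most a constant times $\sigma^2n$. So \eqref{eq:RE} applies to $e$. With \eqref{eq:Jh} and $P\ge0$ it yields
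\[
\tfrac12\lambda_0\|e\|^2\le K_1\sigma^2n+C\sigma\sqrt n\,\|e\|+o(\sigma^2n).
\]
Only the last term depends on $K'$. Hence $\|e\|\le K_2\sigma\sqrt n$, for a constant $K_2\ge K$ that does not depend on $K'$.

From a point satisfying this bound, the next field has $|R_i-x_i|\le C(K_2+1)\sigma\sqrt n$. Apply \eqref{eq:step} to the vector that equals $R_i$ at $i$ and $x$ elsewhere. It shows that the next iterate has $\|e\|\le C(K_2+1)\sigma\sqrt n$. Take this last constant as $K'$. By induction over single updates, $\|e\|\le K_2\sigma\sqrt n$ for the rest of the round.

In particular $|\Phi|$ and $P(a)$ stay below $C_K\sigma^2n$. Every sweep but the last lowers $\Phi$ by at least $\eps^2\sigma^2n/(6\tau^2)$, which bounds the number of sweeps.

\emph{The final means.} Let $d=e-\sigma u^q$ at the end of the round. The stopping rule, \eqref{eq:sweep}, \eqref{eq:Jh} and $\|U\|\le C$ give
\begin{equation}
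\psi'(a)=R-a=\sigma g^q-J_qd+o(\sigma\sqrt n), \label{eq:stat}
\end{equation}
where the error is measured in norm. Outside $S$ we have $d_i=a_i$. So \eqref{eq:RE} applies to $d$, and $d_i\psi'(a_i)\ge0$ for $i\notin S$. On $S$, \eqref{eq:onS} gives $\|\psi'(a)_S\|=o(\sigma\sqrt n)$. The inner product of \eqref{eq:stat} with $d$ thus gives $\lambda_0\|d\|^2\le o(\sigma^2n)$, which is the first claim. Returning to \eqref{eq:stat}, we obtain
\begin{equation}
R-x=\sigma(u^q+g^q)+o(\sigma\sqrt n), \label{eq:R}
\end{equation}
which gives the third claim.

\emph{The final variances.} By \eqref{eq:onS}, $\sum_{i\in S}\eta'(R_i)=|S|+o(n)$. Let $T=\{i\notin S:|R_i|>\sigma\tau/2\}$. The third claim gives $|T|\le Cn/\tau^2=o(n)$. Then \eqref{eq:R} and Lemma~\ref{le:rand}(e) give $\|R_T\|=o(\sigma\sqrt n)$, which improves the count to $\tau^2|T|=o(n)$. By \eqref{eq:low},
\[
\sum_{i\notin S}\eta'(R_i)\le3\tau^2|T|+\sigma^{1/2}n=o(n).
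\]
Since $c_i=\sigma^2\eta'(R_i)$, the second claim follows.
\end{IEEEproof}

\subsection{From One Round to the Next}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:rec}]
The first round starts from the bounded state $a=0$, $c_i=v$. By \eqref{eq:Dk}, $\Delta_k\ge(k+1)/C$ for all $k\ge0$. Thus $z_1\ge\Gamma/C$, and \eqref{eq:q} gives the claim about $\sigma_1$.

In this round $\|p\|\le C\sigma^2$, so $\|U\|\le C\sigma^2$. If $\nu\le\eps\sigma$, then \eqref{eq:sweep}, \eqref{eq:Jh} and \eqref{eq:step} show that the first sweep has
\[
\|R-x\|\le C\sigma\sqrt n+C\sigma^2\big(2\|R-x\|+\sigma\sqrt n+\|x\|\big).
\]
Hence $\|R-x\|\le C\sigma\sqrt n$. By \eqref{eq:step}, $a$ is $C$-close at scale $\sigma$ after this sweep, and Lemma~\ref{le:round} applies.

Now suppose that Lemma~\ref{le:round} applies to round $t$. Its final state is bounded, so \eqref{eq:q} holds in round $t+1$. By \eqref{eq:Dk} and Lemma~\ref{le:rand}(d,e), the new value of $\Delta_0$ is
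\[
\frac{\sigma_t^2}m\big(\|G_0u^{q_t}\|^2+|S|+o(n)\big)=\sigma_t^2\Big(\frac{\Psi(z_t)}{q_t}+o(1)\Big).
\]
Here we used $z/(\lambda+z)=q/((1-q)\lambda+q)$. Multiplying by $\Gamma+O(1)$ and using \eqref{eq:q} and \eqref{eq:Psib}, we get
\[
z_{t+1}=(1+o(1))\Psi(z_t).
\]
By \eqref{eq:Psib} again, the ratios $q_{t+1}/q_t$ and $\sigma_{t+1}/\sigma_t$ lie in $[1/C,C]$.

The bound on $\|R-x\|$ in Lemma~\ref{le:round}, together with \eqref{eq:step}, now shows that $a$ is $C$-close at scale $\sigma_{t+1}$. This $C$ does not depend on $K$. One value of $K$ therefore serves for all rounds, and the induction continues as long as $\nu\le\eps\sigma$. Finally, \eqref{eq:err} follows from Lemma~\ref{le:round} and the bounds on $\|u^q\|$.
\end{IEEEproof}

\section{Dense signals and \textit{iid} matrices}
\label{sec:iid}

We return to the setting of \cite{KMTZ}, which is the case $L=1$, $w=0$. The matrix $F$ is a single block with $M/N\to\alpha$. There is one variance $\Delta=\sigma^2$, and every sweep covers the whole signal. For $\rho$ near one, the Gaussian part of the prior plays the role of the later rows of the band.

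\begin{theorem}\label{th:iid}
Let $x$ be drawn from $P_0$, let $\xi=0$ and $v=\rho$, and let the rounds continue indefinitely. For each $\alpha>0$ with $\alpha\ne\beta_*(1)$ there are $\rho_0<1$, $\eps_0>0$ and $C$ such that, for $\rho\in(\rho_0,1)$ and $\eps\le\eps_0$, the following holds with probability tending to one.
\begin{enumerate}
\item If $\alpha>\beta_*(1)$, the estimates at the ends of the rounds converge to $x$.
\item If $\alpha<\beta_*(1)$, every round ends with $\|a-x\|^2\ge N/C$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Here $J=F\T F$ and $h=0$. Every round ends, because $\Phi$ is bounded below and $\eta'$ is bounded for fixed $\Delta$. The proof of Lemma~\ref{le:rand}(a) gives $\|U\|\le C$. By \eqref{eq:sweep}, each round ends with
\begin{equation}
\|R-a+Je\|\le C\eps\sigma\sqrt N. \label{eq:iid}
\end{equation}

First let $\Delta$ lie in a fixed interval $[z_0,3/\alpha]$ with $z_0>0$, and let $o(1)$ refer to $\rho\to1$ and $\eps\to0$. Then $1-\chi\le C(1-\rho)e^{-R^2/C}$. So $\eta(R)=R/(1+\Delta)+o(1)$ and $\eta'(R)=1/(1+\Delta)+o(1)$, uniformly in $R$. With \eqref{eq:iid} this gives
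\begin{equation}
e=-\Delta(J+\Delta I)^{-1}x+o(\sqrt N),\qquad c_i=\frac\Delta{1+\Delta}+o(1). \label{eq:ridge}
\end{equation}
The entries of $x$ are centered and independent of $J$, with variance $\rho$ and bounded fourth moments. As in Lemma~\ref{le:rand}(e), concentration of quadratic forms and a finite grid in $\Delta$ show that the next variance is $\Psi(\Delta)+o(1)$, with $\beta=\alpha$ and $\theta=1$. The first variance tends to $2\rho/\alpha$ as $N\to\infty$.

If $\alpha<\beta_*(1)$, choose $z_0<\Psi(z_0)$. Then $z_0<2/\alpha$ by \eqref{eq:Psib}. The interval $[z_0,3/\alpha]$ contains the first variance, and it is mapped into itself because $\Psi$ is increasing. Since $\|J\|\le C$, \eqref{eq:ridge} gives part 2.

If $\alpha>\beta_*(1)$, Proposition~\ref{pr:map} shows that, for any fixed $z_0$ and suitable $\rho_0,\eps_0$, the variance falls geometrically until it is below $z_0$. It remains to treat $\Delta\le z_0$. Let $o(1)$ now refer to $z_0\to0$ and $\eps\to0$. The bounds \eqref{eq:high}, \eqref{eq:f} and $\eta'\le3\tau^2$ hold uniformly in $\rho\ge1/2$. So does \eqref{eq:onS}, with $z_0$ in place of $2/\Gamma$ in its proof.

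Since $\alpha>1$, we have $J\succeq\lambda_0I$ by \cite{RV}. Take the inner product of the vector in \eqref{eq:iid} with $e$, and use $e_i\psi'(a_i)\ge0$ outside $S$. This gives
\[
\lambda_0\|e\|\le\|\psi'(a)_S\|+C\eps\sigma\sqrt N .
\]
By \eqref{eq:onS}, $\|e\|=o(\sigma\sqrt N)$, and then $\|R-x\|=o(\sigma\sqrt N)$ by \eqref{eq:iid}. Using \eqref{eq:onS} on $S$ and $\eta'(R)\le1+R^2/\sigma^2$ outside $S$, we get $\|c\|_1\le\sigma^2(N+o(N))$. The next variance is thus at most $(1/\alpha+o(1))\Delta$.

Choose $z_0$ first, so that this factor is bounded below one for small $\eps$, and then choose $\rho_0$ and $\eps_0$. Then $\Delta\to0$ and $e\to0$.
\end{IEEEproof}

For $1<\alpha<\beta_*(1)$ the matrix $F$ is injective with probability tending to one. In this range $\ell_1$ minimization and least squares both return $x$ exactly, while the mean field algorithm does not when $\rho$ is close to one.

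\section{Conclusion}

The Onsager term is not needed to approach the optimal rate in noiseless CS. On wide band matrices, the mean field updates and the learning rule of \cite{KMTZ} suffice, if they are applied block by block from a broad initial state. The learning rule also creates an obstruction of its own. When the active columns nearly fill the available rows, the residual along small singular directions keeps the learned variance from decreasing, and this produces the constant $\beta_*$.

The lower bound of Theorem~\ref{th:band} is specific to the one-block schedule, and we have not analyzed sweeps over a whole band matrix. Our proof gives no practical value of $w$, and the noise it tolerates is exponentially small in $L$. It would be interesting to know whether updating several blocks at once removes these limitations.

\end{document}
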